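\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{statement}{Statement}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{axiom}{Axiom}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{THE LIMITS OF TWO-PLAYER LIBERALISM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note shows that with two players and any finite set of at least four outcomes, a choice liberal social choice rule and a Nash implementable one agree on at most $5/18$ of the strict preference profiles, and that this bound is attained. Choice liberalism gives the players disjoint pairs of outcomes, and asks society to select the outcome each player prefers in his pair and to reject the other. If the rejection requirement is dropped, the largest attainable share is $7/24$. If indifferences are allowed, the largest share of agreement tends to $5/18$ as the outcome set grows. Mechanisms are deterministic but otherwise arbitrary, and equilibria are in pure strategies. A mechanism with four rows and three columns attains $5/18$.
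\end{abstract}

\noindent\textbf{Keywords:} liberalism, Nash implementation, two players, impartial culture.

\noindent\textbf{JEL codes:} C72, D71, D82.

\section{Introduction}\label{sec.int}

\textsc{In a recent note}, Hermida-Rivera (2025, Theorem 1) determined when individual rights in the spirit of Sen (1970) are \emph{Nash implementable} in the sense of Maskin (1999). His axiom of \emph{choice liberalism} gives each player a pair of outcomes, and makes the player's own preference settle which of the two is socially desirable and which is not. With three or more players, the axiom is compatible with Nash implementability as soon as there are two outcomes per player. With two players and an unrestricted domain, it never is. He draws particular attention to this last case because of its relevance to contracts.

That theorem says that every two-player mechanism fails at some preference profile, but not how often it fails. Its proof uses profiles at which particular outcomes are ranked first, and such profiles become rare as the outcome set grows. Moreover, a large outcome set offers the designer many ways to punish disagreement. One might therefore hope that a sufficiently elaborate contract is choice liberal at almost every profile.

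This note's result, in Theorem~\ref{th.main}, rules this out and gives the exact limit. Suppose that two players hold disjoint pairs, as they do under any choice liberal rule, and that the outcome set is finite. Then, the pure Nash equilibrium outcomes of any deterministic mechanism violate choice liberalism at no fewer than $13/18$ of the strict profiles, or about $72\%$. One simple mechanism violates it at exactly $13/18$ of them. Thus, for disjoint pairs, the impossibility extends from the unrestricted domain to \emph{every} domain containing more than $5/18$ of the strict profiles, and the constant cannot be lowered. Neither additional outcomes nor infinite strategy spaces make any difference. Corollary~\ref{cor} shows that the same constant arises in the limit of many outcomes when indifferences are allowed.

Theorem~\ref{th.main} also locates the source of the failure. Following Berlin (1958), Hermida-Rivera (2025) distinguishes \emph{positive liberty}, by which a player's preferred outcome is selected, from \emph{negative liberty}, by which his other outcome is rejected. The optimal mechanism above respects negative liberty at all profiles. A designer who gives up negative liberty altogether can secure positive liberty for both players at $7/24$ of the strict profiles, and no more. Hence, abandoning negative liberty gains just one profile in seventy-two.

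Two-player implementation has long been known to be difficult. Hurwicz and Schmeidler (1978) and Maskin (1999) showed that on the unrestricted domain, it makes Pareto efficient rules dictatorial. Moore and Repullo (1990) and Dutta and Sen (1991) characterised the implementable rules, and the three elementary facts in Section~\ref{sec.mech} underlie their conditions. Later work obtains positive results by changing the model, through lotteries (Laslier et al., 2021) or subgame perfection (Echenique and N\'u\~nez, 2026). Peleg et al.\ (2002) ask when rights can be represented by a game form that always has a Nash equilibrium. The idea of counting the profiles at which an impossibility bites comes from the quantitative versions of the Arrow and Gibbard--Satterthwaite theorems (Kalai, 2002; Friedgut et al., 2011). I know of no earlier bound of this kind for choice liberalism.

The proof of Theorem~\ref{th.main} has two parts. The first part establishes the upper bounds. If both players' preferred outcomes are equilibrium outcomes, each player must be able to confine his opponent to outcomes that the opponent ranks no higher than either of them. The probability of this event is bounded in terms of a fixed list of numbers, however large the mechanism and the outcome set are. An inequality from reliability theory, due to Moore and Shannon (1956), constrains these numbers. Whenever they allow positive liberty at more than $5/18$ of the profiles, they also force enough unwanted equilibria to cancel the excess.

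The second part exhibits mechanisms that reach the bounds. In the one that reaches $5/18$, the first player names an outcome from his pair and either gives or withholds consent. The second player either passes or requests an outcome from his own pair. A request is granted if consent is given, and the first player's outcome stands in all other cases.

Sections~\ref{sec.env} to~\ref{sec.ax} set out the environment, the mechanisms and the axioms. Section~\ref{sec.th} contains the result and its proof, and Section~\ref{sec.ex} illustrates it.

\section{The Environment}\label{sec.env}

The \emph{player set} is $N=\{1,2\}$, and the \emph{outcome set} $\Omega$ has $m$ elements, where $4\le m<\infty$. Let $\mathcal{R}$ be the set of \emph{preference profiles} $R=(R_1,R_2)$, in which each $R_i$ is a complete and transitive relation on $\Omega$ with strict part $P_i$. A profile is \emph{strict} if neither player is indifferent between distinct outcomes. Player $i$'s \emph{lower contour set} at $\omega$ is
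\[
L_i(\omega)=\{\omega'\in\Omega\mid \omega R_i\omega'\}.
\]
A \emph{social choice rule} is a map $\sigma:\mathcal{R}\to2^\Omega\setminus\{\emptyset\}$.

Let $\mathcal{P}=\{R\in\mathcal{R}\mid R\text{ is \emph{strict}}\}$.

\section{Mechanisms}\label{sec.mech}

A \emph{mechanism} $\gamma=(S_1\times S_2,\eta)$ consists of non-empty, possibly infinite, \emph{strategy spaces} $S_1$ and $S_2$, and an \emph{outcome function} $\eta:S_1\times S_2\to\Omega$. A strategy profile $s$ is a \emph{Nash equilibrium} at $R$ if
\[
\eta(S_1,s_2)\subseteq L_1(\eta(s))\quad\text{and}\quad\eta(s_1,S_2)\subseteq L_2(\eta(s)).
\]
Let $\Gamma$ be the class of all mechanisms, and let $O(\gamma,R)$ be the set of Nash equilibrium outcomes of $\gamma$ at $R$.

Given a mechanism, the sets to which the players can be \emph{confined} form the families
\[
\mathcal{C}_1=\{X\subseteq\Omega\mid(\exists s_2)(\eta(S_1,s_2)\subseteq X)\},\qquad
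\mathcal{C}_2=\{X\subseteq\Omega\mid(\exists s_1)(\eta(s_1,S_2)\subseteq X)\}.
\]
Both are closed under taking supersets. Moreover:
\begin{itemize}
\item[(F1)] If $\omega\in O(\gamma,R)$, then $L_i(\omega)\in\mathcal{C}_i$ for both players.
\item[(F2)] If $X_1\in\mathcal{C}_1$ and $X_2\in\mathcal{C}_2$, then $X_1\cap X_2\neq\emptyset$.
\item[(F3)] If $X_i\in\mathcal{C}_i$ and $X_i\subseteq L_i(\omega)$ for both players, and $X_1\cap X_2=\{\omega\}$, then $\omega\in O(\gamma,R)$.
\end{itemize}
Fact (F1) is immediate. For the others, let $s_2$ confine player 1 to $X_1$ and let $s_1$ confine player 2 to $X_2$. Then, $\eta(s)\in X_1\cap X_2$, and under the hypotheses of (F3), $s$ is a Nash equilibrium.

\section{The Axioms}\label{sec.ax}

A player $i$ is \emph{decisive} over a two-element set $X\subseteq\Omega$ under a rule $\sigma$ if
\[
(\forall R\in\mathcal{R})(\forall\omega,\omega'\in X)\bigl[(\omega P_i\omega')\Rightarrow(\sigma(R)\cap X=\{\omega\})\bigr].
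\]
As in the verbal definition and the proofs of Hermida-Rivera (2025), the requirement applies whichever way the player ranks the pair.

\begin{axiom}[Choice liberalism]
(Hermida-Rivera, 2025). A rule is \emph{choice liberal} if each player is decisive over some pair.
\end{axiom}

\begin{axiom}[Nash implementability]
(Maskin, 1999). A rule $\sigma$ is \emph{Nash implementable} if it is the equilibrium correspondence of a mechanism. Formally, if
\[
(\exists\gamma\in\Gamma)(\forall R\in\mathcal{R})(O(\gamma,R)=\sigma(R)).
\]
\end{axiom}

Let $\Sigma_l$ and $\Sigma_n$ be the sets of rules that satisfy the first and the second axiom, respectively.

Under a choice liberal rule, the two players' pairs are disjoint: a common outcome would be both selected and rejected when one player ranks it first and the other ranks it last.\footnote{Disjointness is assumed throughout. On a restricted domain, two players could also share a single pair, provided that they always rank it alike. That degenerate arrangement covers half of the strict profiles, but it does not extend to a choice liberal rule on $\mathcal{R}$.} Hereafter, player 1 holds $\{a,b\}$ and player 2 holds $\{c,d\}$, where $Q=\{a,b,c,d\}$ has four elements. At a strict profile, let $x$ be the outcome that player 1 prefers in $\{a,b\}$, and let $y$ be the one that player 2 prefers in $\{c,d\}$.

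The \emph{liberal share} of a mechanism is the share of strict profiles at which its equilibrium outcomes meet all the demands of choice liberalism. Its \emph{positive share} counts only the demands of positive liberty. Formally,
\[
\ell(\gamma)=\frac{|\{R\in\mathcal{P}\mid O(\gamma,R)\cap Q=\{x,y\}\}|}{|\mathcal{P}|},\qquad
\ell^+(\gamma)=\frac{|\{R\in\mathcal{P}\mid O(\gamma,R)\supseteq\{x,y\}\}|}{|\mathcal{P}|}.
\]
Neither definition restricts the outcomes outside $Q$, or requires equilibria to exist at the remaining profiles.

\section{The Theorem}\label{sec.th}

\begin{theorem}\label{th.main}
Let two players hold disjoint pairs in a finite outcome set. Then, the largest liberal share of a mechanism is $5/18$, and the largest positive share is $7/24$. Formally,
\[
\max_{\gamma\in\Gamma}\ell(\gamma)=\frac{5}{18}\qquad\text{and}\qquad\max_{\gamma\in\Gamma}\ell^+(\gamma)=\frac{7}{24}.
\]
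Each maximum is attained by a finite mechanism that has a Nash equilibrium at every $R\in\mathcal{R}$.
\end{theorem}

\begin{proof}
Statement~\ref{st.upper} gives the upper bounds, and Statement~\ref{st.lower} gives the mechanisms.

\begin{statement}\label{st.upper}
Every mechanism $\gamma$ satisfies $\ell(\gamma)\le5/18$ and $\ell^+(\gamma)\le7/24$.
\end{statement}

Fix $\gamma$. Call a strict profile \emph{admissible} if $L_i(x),L_i(y)\in\mathcal{C}_i$ for both players. Call it \emph{clean} if it is admissible and $O(\gamma,R)\cap Q\subseteq\{x,y\}$. By (F1), it suffices to show that a uniformly drawn strict profile satisfies
\begin{equation}\label{eq.goal}
\Pr(\text{clean})\le\frac5{18}\qquad\text{and}\qquad\Pr(\text{admissible})\le\frac7{24}.
\end{equation}

Draw the profile by giving each player an independent uniform utility in $[0,1]$ for each outcome. Let $\pi_i$ be player $i$'s ranking of $Q$, written from best to worst. Let $T_{i,1}<\dots<T_{i,4}$ be his four utilities on $Q$. Then, $T_{i,k}$ is distributed as a variable $T_k$ with density
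\[
f_k(p)=4\binom{3}{k-1}p^{k-1}(1-p)^{4-k},
\]
and $1-T_k$ is distributed as $T_{5-k}$. Let $Z=\Omega\setminus Q$, and let $Z_{i,k}$ consist of the outcomes in $Z$ whose utility to player $i$ is below $T_{i,k}$. Given $T_{i,k}=p$, this set is \emph{$p$-random}: it contains each outcome of $Z$ independently with probability $p$. The pair $(\pi_1,\pi_2)$ takes $576$ equally likely values, and it is independent of the collection of all sets $Z_{i,k}$.

For non-empty $K\subseteq Q$, define the event
\[
C_i(K)=\{K\cup Z_{i,|K|}\in\mathcal{C}_i\}.
\]
For the five sets
\[
K_1=\{c\},\quad K_2=\{c,d\},\quad K_3=\{b,c\},\quad K_4=\{b,c,d\},\quad K_5=\{a,b\},
\]
let $u_j=\Pr(C_1(K_j))$ and $v_j=\Pr(C_2(Q\setminus K_j))$. Finally, let
\begin{align*}
\alpha&=2+3u_1+u_2+2u_3+2u_4+2u_5, & \kappa&=\max\{0,\,v_3+4u_4+3v_4-4\},\\
\beta&=2+2v_1+v_2+2v_3+3v_4+2v_5, & \kappa'&=\max\{0,\,u_3+4v_1+3u_1-4\}.
\end{align*}

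Two symmetries will be used. First, there are four \emph{labellings} of $Q$, obtained by exchanging or not the names $a,b$ and the names $c,d$. Each labelling has its own values of the numbers above. Second, the \emph{mirror image} exchanges the two players, $a$ with $c$, and $b$ with $d$. It exchanges $u_1$ with $v_4$, $u_4$ with $v_1$, and $u_j$ with $v_j$ for $j\in\{2,3,5\}$. Hence, it exchanges $\alpha$ with $\beta$, and $\kappa$ with $\kappa'$. Anything proved for all mechanisms also holds under each labelling and in the mirror image.

Define the increasing functions
\[
\psi_1(u)=\psi_3(u)=\frac{8u}{3+5u},\qquad\psi_2(u)=\frac{9u}{4+5u}.
\]
The function $\psi_k$ multiplies the odds $u/(1-u)$ by $(k+1)(5-k)/(k(4-k))$.

\begin{claim}\label{cl.constraints}
For all $j\in\{1,\dots,5\}$, $v_j\le1-\psi_{|K_j|}(u_j)$. For $j\in\{2,3\}$, $\psi_1(u_1)\le u_j$ and $\psi_2(u_j)\le u_4$.
\end{claim}

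The claim rests on the following lemma.

\begin{lemma}\label{lem.odds}
Let $\mathcal{F}\subseteq2^Z$ be closed under taking supersets, and let $h(p)$ be the probability that a $p$-random set lies in $\mathcal{F}$. Then, $\E h(T_{k+1})\ge\psi_k(\E h(T_k))$ for $k\in\{1,2,3\}$.
\end{lemma}

The lemma is trivial if $\mathcal{F}$ is empty or equals $2^Z$. Otherwise, $0<h<1$ on $(0,1)$. The inequality of Moore and Shannon (1956) states that $p(1-p)h'(p)\ge h(p)(1-h(p))$.\footnote{It follows by induction on $|Z|$. Conditioning on one outcome gives $h=ph_1+(1-p)h_0$ with $0\le h_1-h_0\le1$. Now compare $h(1-h)=ph_1(1-h_1)+(1-p)h_0(1-h_0)+p(1-p)(h_1-h_0)^2$ term by term with $p(1-p)h'=p(1-p)[ph_1'+(1-p)h_0'+(h_1-h_0)]$. The comparison with the curves $g_\mu$ below also goes back to Moore and Shannon.} Equivalently, the odds of $h(p)$ divided by the odds of $p$ are non-decreasing in $p$. For
\[
g_\mu(p)=\frac{\mu p}{\mu p+1-p},
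\]
this ratio is the constant $\mu$. By continuity, choose $\mu>0$ with $\E g_\mu(T_k)=\E h(T_k)$. Then, $h-g_\mu$ vanishes at some $p_0\in(0,1)$, is non-positive before $p_0$, and is non-negative after it. Since $f_{k+1}/f_k$ is increasing,
\[
\E h(T_{k+1})-\E g_\mu(T_{k+1})=\int_0^1(h-g_\mu)\Bigl(f_{k+1}-\frac{f_{k+1}(p_0)}{f_k(p_0)}f_k\Bigr)\dd p\ge0.
\]
Thus, it is enough to prove the inequality of the lemma for $g_\mu$.

For $j\in\{0,\dots,4\}$, let
\[
M_j=\binom4j\int_0^1\frac{p^j(1-p)^{4-j}}{\mu p+1-p}\dd p=\int_0^1\frac{(1-p)^4}{(\mu p+1-p)^{j+1}}\dd p.
\]
The two expressions are equal because both are analytic in $\mu>0$, and both expand around $\mu=1$ as $\sum_{r\ge0}\frac{4!\,(j+r)!}{j!\,(r+5)!}(1-\mu)^r$. By the first expression, $\E g_\mu(T_k)=\mu kM_k$ and $1-\E g_\mu(T_k)=(5-k)M_{k-1}$. Hence, the odds of $\E g_\mu(T_{k+1})$ equal those of $\E g_\mu(T_k)$ multiplied by
\[
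\frac{(k+1)(5-k)}{k(4-k)}\cdot\frac{M_{k-1}M_{k+1}}{M_k^2}.
\]
By the second expression and the Cauchy--Schwarz inequality, $M_k^2\le M_{k-1}M_{k+1}$. This proves Lemma~\ref{lem.odds}.

Now, let $h_j(p)$ be the probability that the union of $K_j$ and a $p$-random set lies in $\mathcal{C}_1$, and let $k=|K_j|$. Then, $u_j=\E h_j(T_k)$. By (F2), the event $C_2(Q\setminus K_j)$ implies that $K_j\cup(Z\setminus Z_{2,4-k})\notin\mathcal{C}_1$. Since $1-T_{2,4-k}$ is distributed as $T_{k+1}$, Lemma~\ref{lem.odds} yields
\begin{equation}\label{eq.v}
v_j\le1-\E h_j(T_{k+1})\le1-\psi_k(u_j).
\end{equation}
If $K_l$ is obtained from $K_j$ by adding one outcome, then $h_l\ge h_j$, and so $u_l\ge\E h_j(T_{k+1})\ge\psi_k(u_j)$. Applying this to $K_1\subset K_2\subset K_4$ and $K_1\subset K_3\subset K_4$ proves Claim~\ref{cl.constraints}.

\begin{claim}\label{cl.count}
With sums taken over the four labellings,
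\[
576\Pr(\textup{admissible})\le\sum\alpha\beta,\qquad
576\Pr(\textup{clean})\le\sum(\alpha\beta-2u_5\kappa-2v_5\kappa').
\]
\end{claim}

The first step counts admissible profiles. Condition on a pair $(\pi_1,\pi_2)$ with $(x,y)=(a,c)$. Let $K$ and $K'$ consist of the outcomes in $Q$ that players 1 and 2, respectively, rank weakly below both $a$ and $c$. The profile is admissible exactly when the independent events $C_1(K)$ and $C_2(K')$ both occur. Each player has twelve possible rankings:
\begin{center}
\begin{tabular}{llc@{\qquad}llc}
\toprule
$\pi_1$ & $K$ & $\Pr(C_1(K))$ & $\pi_2$ & $K'$ & $\Pr(C_2(K'))$\\
\midrule
$abdc,\ adbc,\ dabc$ & $\{c\}$ & $u_1$ & $cabd,\ cadb$ & $\{a,b,d\}$ & $v_1$\\
$abcd$ & $\{c,d\}$ & $u_2$ & $cdab$ & $\{a,b\}$ & $v_2$\\
$adcb,\ dacb$ & $\{b,c\}$ & $u_3$ & $bcad,\ cbad$ & $\{a,d\}$ & $v_3$\\
$acbd,\ acdb$ & $\{b,c,d\}$ & $u_4$ & $bcda,\ cbda,\ cdba$ & $\{a\}$ & $v_4$\\
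$cdab,\ dcab$ & $\{a,b\}$ & $u_5$ & $abcd,\ bacd$ & $\{c,d\}$ & $v_5$\\
$cabd,\ cadb$ & $\{a,b,d\}$ & $\le1$ & $acbd,\ acdb$ & $\{b,c,d\}$ & $\le1$\\
\bottomrule
\end{tabular}
\end{center}
Therefore, the conditional probabilities of admissibility for these $144$ pairs add up to at most $\alpha\beta$. Summing over the labellings gives the first inequality.

The second step identifies an event that forces an unwanted equilibrium. Let $D$ be the event that
\begin{equation}\label{eq.D}
\{b,c,d\}\cup(Z_{1,4}\setminus Z_{2,2})\in\mathcal{C}_1\qquad\text{and}\qquad\{a,d\}\cup Z_{2,2}\in\mathcal{C}_2.
\end{equation}
The second condition has probability $v_3$. Given the utilities on $Q$, the set $Z_{1,4}\setminus Z_{2,2}$ is $V$-random, where $V=T_{1,4}(1-T_{2,2})$. Since $\Pr(T_4\le\theta)=\theta^4$ and $\Pr(T_3\le\theta)=4\theta^3-3\theta^4$, every $\theta\in(0,1]$ satisfies
\begin{align*}
\Pr(V\le\theta)&=4\theta^3-3\theta^4+\int_\theta^1(\theta/p)^4\,12p^2(1-p)\dd p\\
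&\le4\theta^3-3\theta^4+12\theta^4(1/\theta-1)=4\Pr(T_3\le\theta)-3\Pr(T_4\le\theta).
\end{align*}
Write $1-h_4(p)=1-h_4(1)+\int_p^1h_4'(\theta)\dd\theta$ and recall that $h_4'\ge0$. Together with \eqref{eq.v}, this shows that the first condition in \eqref{eq.D} fails with probability
\[
\E[1-h_4(V)]\le4\E[1-h_4(T_3)]-3\E[1-h_4(T_4)]\le4(1-u_4)-3v_4.
\]
Hence, $\Pr(D)\ge\kappa$.

For fixed utilities of player 2, both $D$ and $C_1(\{a,b\})$ are increasing in player 1's utilities on $Q$ and decreasing in his utilities on $Z$. Two events that are monotone in the same direction in each of finitely many independent variables are non-negatively correlated (Harris, 1960; Esary et al., 1967). As $C_1(\{a,b\})$ does not depend on player 2's utilities, averaging over them gives
\begin{equation}\label{eq.harris}
\Pr\bigl(D\cap C_1(\{a,b\})\bigr)\ge u_5\Pr(D)\ge u_5\kappa.
\end{equation}

The third step counts admissible profiles that are not clean. Condition on $\pi_1=dcba$ and on either $\pi_2=bcda$ or $\pi_2=cbda$, so that $(x,y)=(b,c)$. This does not affect \eqref{eq.harris}. Suppose that $D$ and $C_1(\{a,b\})$ both occur. Then, $L_1(b)\in\mathcal{C}_1$ and $L_2(d)\in\mathcal{C}_2$. Since $cP_1b$, $bP_2d$ and $cP_2d$, the profile is admissible. However, the two sets in \eqref{eq.D} are contained in $L_1(d)$ and $L_2(d)$, respectively, and they meet only in $d$. By (F3), $d$ is an equilibrium outcome, so the profile is not clean.

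In the mirror image, each of the two pairs with $\pi_1\in\{dabc,adbc\}$ and $\pi_2=badc$ gives an admissible profile that is not clean with conditional probability at least $v_5\kappa'$. The four labellings thus produce sixteen pairs of rankings, and these are distinct. Indeed, $\pi_1$ ends in one of player 1's outcomes in pairs of the first kind, and in one of player 2's outcomes in pairs of the second kind. Further, the labelling can be read from $\pi_1$ in the first kind and from $\pi_2$ in the second. Consequently,
\[
576\Pr(\text{admissible but not clean})\ge\sum(2u_5\kappa+2v_5\kappa'),
\]
which completes the proof of Claim~\ref{cl.count}.

\begin{claim}\label{cl.forty}
$\alpha\beta-2u_5\kappa-2v_5\kappa'\le40$.
\end{claim}

Let $\alpha_0=\alpha-2u_5$ and $\beta_0=\beta-2v_5$. Lemma~\ref{lem.reduce} removes $u_5$ and $v_5$ from the problem, and Lemma~\ref{lem.main} treats what remains.

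\begin{lemma}\label{lem.reduce}
$\alpha\beta-2u_5\kappa-2v_5\kappa'\le\max\{(\alpha_0+2)\beta_0-2\kappa,\ \alpha_0(\beta_0+2)-2\kappa'\}$.
\end{lemma}

Claim~\ref{cl.constraints} gives $u_j+v_j\le1$ for every $j$. Hence, $\kappa\le v_3$ and $\kappa'\le u_3$, so that $G=\max\{2\beta_0-2\kappa,\,2\alpha_0-2\kappa'\}\ge4$. It also gives $v_5\le4(1-u_5)/(4+5u_5)$, which implies $u_5+v_5+u_5v_5\le1$. The left-hand side of the lemma equals
\[
\alpha_0\beta_0+u_5(2\beta_0-2\kappa)+v_5(2\alpha_0-2\kappa')+4u_5v_5.
\]
This is at most $\alpha_0\beta_0+G$, which is the right-hand side.

\begin{lemma}\label{lem.main}
$(\alpha_0+2)\beta_0-2\kappa\le40$.
\end{lemma}

Write $u=u_4$ and
\[
A=\alpha_0+2=4+3u_1+u_2+2u_3+2u,\qquad B=\beta_0=2+2v_1+v_2+2v_3+3v_4.
\]
Since $A\ge4$, the expression $AB-2\kappa$ is non-decreasing in each $v_j$. Thus, each $v_j$ can be raised to its upper bound in Claim~\ref{cl.constraints}:
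\begin{equation}\label{eq.tight}
v_j=\frac{3(1-u_j)}{3+5u_j}\quad(j=1,4),\qquad v_j=\frac{4(1-u_j)}{4+5u_j}\quad(j=2,3).
\end{equation}
The other inequalities of that claim then give
\begin{equation}\label{eq.order}
1-v_1\le u_j\le w=\frac{4u}{9-5u}\quad(j=2,3),\qquad u_1\le\frac{u}{6-5u}.
\end{equation}

\emph{Case 1: $u\le3/5$.} Here, $AB\le40$. By \eqref{eq.order}, $u_1\le1/5$ and $u_2,u_3\le2/5$. By \eqref{eq.tight}, it follows that $1-v_1\ge2u_1$ and $1-v_j\ge\frac32u_j$ for $j\in\{2,3\}$. Let $e=3u_1+u_2+2u_3$. Since $u_2,u_3\ge1-v_1\ge2u_1$, it follows that $e\ge9u_1$. Therefore,
\[
2(1-v_1)+(1-v_2)+2(1-v_3)\ge\tfrac32e-\tfrac12u_1\ge\tfrac75e.
\]
Hence, $A=A_0+e$ and $B\le B_0-\frac75e$, where
\[
A_0=4+2u,\qquad B_0=7+3v_4=\frac{30+26u}{3+5u}.
\]
Suppose that $u\le1/5$. Then, \eqref{eq.order} gives $e\le2.1u$. Moreover,
\[
A_0B_0=40-\frac{u(36-52u)}{3+5u},\qquad B_0-\tfrac75A_0=\frac{13.2-10.4u-14u^2}{3+5u}>0.
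\]
Since $2.1(13.2-10.4u-14u^2)\le28-21u$,
\[
AB\le A_0B_0+e\bigl(B_0-\tfrac75A_0\bigr)\le40-\frac{u(8-31u)}{3+5u}\le40.
\]
Suppose instead that $1/5\le u\le3/5$. The function $7A_0+5B_0$ is convex in $u$, and it equals $74.8$ and $74.4$ at the two endpoints. Thus, $7A+5B\le74.8$, and
\[
AB\le\frac{(7A+5B)^2}{140}\le\frac{5595.04}{140}<40.
\]

\emph{Case 2: $u\ge3/5$.} Let $t=1-u\le2/5$, so that $v_4=3t/(8-5t)\le t/2$. By the definition of $\kappa$, it suffices to show that
\[
\Psi=AB-2(v_3-4t+3v_4)\le40.
\]
Let $\delta=1-v_1$, so that $u_1=3\delta/(8-5\delta)$. For $j\in\{2,3\}$, \eqref{eq.order} gives $v_j\le1-u_j\le1-\delta$. Thus, $B\le8-5\delta$ and $3u_1B\le9\delta$. Since $A-3u_1\ge5$,
\[
(A-3u_1)(B+2\delta)-AB=2\delta(A-3u_1)-3u_1B\ge0.
\]
Hence, replacing $(u_1,v_1)$ with $(0,1)$ does not lower $\Psi$. Nor does raising $v_4$ to $t/2$, because its coefficient $3A-6$ is positive. After these changes,
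\[
\Psi=(6-2t+u_2+2u_3)\bigl(4+\tfrac32t+v_2+2v_3\bigr)-2v_3+5t,
\]
where $u_j\in[0,w]$ and $v_j=-\frac45+\frac{36}{5(4+5u_j)}$ for $j\in\{2,3\}$.

As a function of one such $u_j$, $\Psi$ is an affine function plus $(q+q'u_j)v_j$. Here, $(q,q')=(6-2t+2u_3,\,1)$ if $j=2$, and $(q,q')=(10-4t+2u_2,\,4)$ if $j=3$. In both cases $q>\frac45q'$, so $\Psi$ is an affine function plus a positive multiple of $1/(4+5u_j)$. Therefore, $\Psi$ is convex in each of $u_2$ and $u_3$, and its maximum over $[0,w]^2$ is reached at a corner. Now, $w=4(1-t)/(4+5t)$, and $v_j$ equals $1$ at $u_j=0$ and $t$ at $u_j=w$. Substitution gives
\begin{center}
\begin{tabular}{cl}
\toprule
$(u_2,u_3)$ & $(4+5t)(40-\Psi)$\\
\midrule
$(0,0)$ & $3t^2(4+5t)$\\
$(w,0)$ & $t(12-10t+25t^2)$\\
$(0,w)$ & $t(6-14t+35t^2)$\\
$(w,w)$ & $16-14t-20t^2+45t^3$\\
\bottomrule
\end{tabular}
\end{center}
All four entries are non-negative for $0\le t\le2/5$. This proves Lemma~\ref{lem.main}.

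The mirror image of Lemma~\ref{lem.main} is $\alpha_0(\beta_0+2)-2\kappa'\le40$, so Claim~\ref{cl.forty} follows from Lemma~\ref{lem.reduce}. Since $\kappa,\kappa'\le1$ and $u_5+v_5\le1$, Claim~\ref{cl.forty} also implies that $\alpha\beta\le42$. By Claim~\ref{cl.count},
\[
\Pr(\text{clean})\le\frac{4\cdot40}{576}=\frac5{18},\qquad\Pr(\text{admissible})\le\frac{4\cdot42}{576}=\frac7{24}.
\]
This is \eqref{eq.goal}, so Statement~\ref{st.upper} holds.

\begin{statement}\label{st.lower}
Each bound is attained by a finite mechanism with a Nash equilibrium at every $R\in\mathcal{R}$.
\end{statement}

Let player 1 choose a row and player 2 a column in
\[
\gamma^*=\begin{pmatrix}a&a&a\\ b&b&b\\ a&c&d\\ b&c&d\end{pmatrix},\qquad
\gamma^+=\begin{pmatrix}a&c&c&a\\ a&d&a&d\\ b&c&c&b\\ b&d&b&d\end{pmatrix}.
\]
In $\gamma^*$, player 1 withholds consent in the first two rows and gives it in the last two. Player 2 passes in the first column, and requests $c$ or $d$ in the others.

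\begin{claim}
The mechanism $\gamma^*$ always has a Nash equilibrium, and $\ell(\gamma^*)=5/18$.
\end{claim}

At any profile in $\mathcal{R}$, the first column and a constant row that player 1 weakly prefers to the other constant row form an equilibrium. Every column contains both $a$ and $b$, and every row contains both or neither of $c$ and $d$. Hence, no equilibrium yields an outcome that its holder ranks strictly below the other outcome in his pair.

At a strict profile, $O(\gamma^*,R)$ is therefore $\{x\}$ or $\{x,y\}$. The outcome $y$ appears in one column, with entries $a,b,y$, and in two rows, with entries $a,c,d$ and $b,c,d$. So it is an equilibrium outcome exactly when
\[
(yP_1a\ \wedge\ yP_1b)\quad\text{and}\quad(yP_2a\ \vee\ yP_2b).
\]
The second condition fails only when player 2 ranks both $a$ and $b$ above both $c$ and $d$, so it has probability $5/6$. Given $R_2$, the first has probability $1/3$. Thus, $\ell(\gamma^*)=5/18$.

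\begin{claim}
The mechanism $\gamma^+$ always has a Nash equilibrium, and $\ell^+(\gamma^+)=7/24$.
\end{claim}

At any profile in $\mathcal{R}$, let player 1 choose a row made up of an outcome he likes best in $\{a,b\}$ and one he likes best in $\{c,d\}$. Let player 2 choose an outcome he likes best in that row, using the first or the second column. This is an equilibrium.

Consider a strict profile with $(x,y)=(a,c)$. If $aP_2d$, the second row and the first column form an equilibrium with outcome $a$. The outcome $c$ appears wherever the first or third row meets the second or third column. Hence, it is an equilibrium outcome if $(cP_1d\vee cP_1a)$ and $(cP_2a\vee cP_2b)$. All these conditions hold when
\[
\pi_1\in\{abcd,acbd,acdb,cabd,cadb,cdab,dcab\},\qquad
\pi_2\in\{acbd,acdb,bcad,cabd,cadb,cbad\}.
\]
A change of labelling only permutes the rows and columns of $\gamma^+$. Thus, $\ell^+(\gamma^+)\ge4\cdot7\cdot6/576=7/24$, and Statement~\ref{st.upper} gives equality.
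\end{proof}

Theorem~\ref{th.main} determines how close the disjoint sets $\Sigma_l$ and $\Sigma_n$ come to each other. For $\mathcal{D}\in\{\mathcal{P},\mathcal{R}\}$, let
\[
\Lambda(\mathcal{D})=\max_{\sigma\in\Sigma_l,\ \sigma'\in\Sigma_n}\frac{|\{R\in\mathcal{D}\mid\sigma(R)=\sigma'(R)\}|}{|\mathcal{D}|}.
\]

\begin{corollary}\label{cor}
With two players and $4\le m<\infty$ outcomes,
\[
\Lambda(\mathcal{P})=\frac5{18}\qquad\text{and}\qquad\Bigl|\Lambda(\mathcal{R})-\frac5{18}\Bigr|\le\frac{9}{\sqrt m}.
\]
\end{corollary}

\begin{proof}
Theorem~\ref{th.main} gives $\Lambda(\mathcal{P})\le5/18$. Let $\lambda$ be the choice liberal rule of Hermida-Rivera (2025), which selects the best outcomes of each player within his own pair and nothing else. It agrees with the Nash implementable rule $O(\gamma^*,\cdot)$ at $5/18$ of the strict profiles. This proves the equality.

Next, draw $R$ uniformly from $\mathcal{R}$, and break its ties uniformly at random to obtain $R'$. Then, $R'$ is uniform on $\mathcal{P}$ and independent of the sizes of the indifference classes of $R$. If $W_m$ is the number of weak orderings of $m$ outcomes, counting those with a unique top outcome gives $W_m\ge mW_{m-1}$. So a given player ties two given outcomes with probability $W_{m-1}/W_m\le1/m$. If neither player has a tie within $Q$, then $\lambda(R)=\lambda(R')$ and $O(\gamma^*,R)=O(\gamma^*,R')$. Hence,
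\[
\Lambda(\mathcal{R})\ge\frac5{18}-\frac{12}m\ge\frac5{18}-\frac6{\sqrt m}.
\]

For the upper bound, fix $\sigma\in\Sigma_l$ with pairs $\{a,b\}$ and $\{c,d\}$, a mechanism $\gamma$, a player $i$ and an outcome $\omega\in Q$. Let $J+1$ be the size of the largest indifference class of $R_i$. Since $J^2$ is at most the number of ordered pairs of distinct tied outcomes, $\E J\le\sqrt m$. Let $j$ be the number of outcomes strictly below $\omega$ in $R'_i$. Let $k$ be the least integer such that $\omega$ and the $k$ lowest other outcomes in $R'_i$ form a set in $\mathcal{C}_i$, with $k=\infty$ if there is none.

If $L_i(\omega)$ lies in $\mathcal{C}_i$ at $R$ but not at $R'$, then $j<k\le j+J$. As $j$ is uniform on $\{0,\dots,m-1\}$ and independent of $(k,J)$, this has probability at most $\E J/m\le1/\sqrt m$. Exclude these eight events, as well as the two events in which a player ties his own pair. Since $O(\gamma,R')\subseteq O(\gamma,R)$, the equality $\sigma(R)=O(\gamma,R)$ then implies that $R'$ is clean. By \eqref{eq.goal},
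\[
\Lambda(\mathcal{R})\le\frac5{18}+\frac8{\sqrt m}+\frac2m\le\frac5{18}+\frac9{\sqrt m}.\qedhere
\]
\end{proof}

\section{Examples}\label{sec.ex}

The following examples compare the optimal mechanism with two natural contracts that use additional outcomes. All preferences are strict.

\subsection{Two Players \& Four Outcomes}

Two flatmates, Nora and Omar, have one spare room for the evening. Nora may use it \emph{to paint} ($a$) or \emph{to study} ($b$), and Omar may use it \emph{to rehearse} ($c$) or \emph{to exercise} ($d$). Each of them holds the pair made up of his or her own activities. Under $\gamma^*$, Omar gets the room only if he asks for it and Nora consents.

Suppose that Nora's ranking is $cabd$ and Omar's is $acbd$. Then, the equilibrium outcomes are $a$ and $c$, as choice liberalism demands. If Nora's ranking changes to $acbd$, she withdraws her consent whenever Omar asks to rehearse, and only $a$ remains. The arrangement favours Nora, and it is choice liberal at only $160$ of the $576$ profiles. Yet by Theorem~\ref{th.main}, no arrangement is choice liberal at $161$.

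\subsection{Two Players \& Five Outcomes}

Suppose that the room can also be \emph{locked} ($z$). The flatmates may then try an even-handed variant of the mechanism of Hermida-Rivera (2025). Each announces a flatmate and one of his or her own activities. If they announce the same flatmate, that flatmate's activity takes place. Otherwise, the room is locked.

Nobody ever carries out a dispreferred activity in equilibrium. A preferred activity is an equilibrium outcome exactly when both flatmates rank it above $z$. Five of the twenty-four rankings of $\{a,b,c,z\}$ put $a$ above $b$ and both $a$ and $c$ above $z$, and the count for Omar is the same. Hence, the liberal share is $4(5/24)^2=25/144$, compared with $40/144$ for $\gamma^*$.

\subsection{Two Players \& Many Outcomes}

Suppose, finally, that there are $2k+1$ possible penalties instead of one. In the spirit of the veto mechanisms of Laslier et al.\ (2021), let each flatmate also strike out $k$ penalties. If they announce different flatmates, the first surviving penalty on a fixed list is imposed.

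A deviating flatmate can obtain any of the $k+1$ penalties left by the other. So a preferred activity is an equilibrium outcome exactly when each flatmate ranks it above his or her own median penalty. The utility $\tau$ of that penalty is symmetric about $1/2$, with variance $1/(4(2k+3))$. Therefore, the liberal share is
\[
\Bigl(\E\bigl[(1-\tau)(1-\tau^2)\bigr]\Bigr)^2=\Bigl(\frac38+\frac1{8(2k+3)}\Bigr)^2,
\]
which falls from $25/144$ towards $9/64$ as $k$ grows. Theorem~\ref{th.main} shows that no way of using the penalties does better than ignoring them and adopting $\gamma^*$.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Berlin, I. (1958). \emph{Two Concepts of Liberty}. Clarendon Press.
\item Dutta, B., and Sen, A. (1991). A necessary and sufficient condition for two-person Nash implementation. \emph{Review of Economic Studies}, 58, 121--128.
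\item Echenique, F., and N\'u\~nez, M. (2026). Compromise by ``multimatum''. arXiv:2601.21275.
\item Esary, J. D., Proschan, F., and Walkup, D. W. (1967). Association of random variables, with applications. \emph{Annals of Mathematical Statistics}, 38, 1466--1474.
\item Friedgut, E., Kalai, G., Keller, N., and Nisan, N. (2011). A quantitative version of the Gibbard--Satterthwaite theorem for three alternatives. \emph{SIAM Journal on Computing}, 40, 934--952.
\item Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society}, 56, 13--20.
\item Hermida-Rivera, H. (2025). The implementability of liberalism. arXiv preprint, June 2025.
\item Hurwicz, L., and Schmeidler, D. (1978). Construction of outcome functions guaranteeing existence and Pareto optimality of Nash equilibria. \emph{Econometrica}, 46, 1447--1474.
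\item Kalai, G. (2002). A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem. \emph{Advances in Applied Mathematics}, 29, 412--426.
\item Laslier, J.-F., N\'u\~nez, M., and Sanver, M. R. (2021). A solution to the two-person implementation problem. \emph{Journal of Economic Theory}, 194, 105261.
\item Maskin, E. (1999). Nash equilibrium and welfare optimality. \emph{Review of Economic Studies}, 66, 23--38.
\item Moore, E. F., and Shannon, C. E. (1956). Reliable circuits using less reliable relays. \emph{Journal of the Franklin Institute}, 262, 191--208 and 281--297.
\item Moore, J., and Repullo, R. (1990). Nash implementation: A full characterization. \emph{Econometrica}, 58, 1083--1099.
\item Peleg, B., Peters, H., and Storcken, T. (2002). Nash consistent representation of constitutions: A reaction to the Gibbard paradox. \emph{Mathematical Social Sciences}, 43, 267--287.
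\item Sen, A. K. (1970). The impossibility of a Paretian liberal. \emph{Journal of Political Economy}, 78, 152--157.
\end{list}

\end{document}
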